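# Quasi-Periodic Sharpness Dynamics in Two-Layer Linear Networks: Data Anisotropy, Edge of Stability, and the Breakdown of Period Doubling

Claude

*Autonomous unpublished manuscript*

## Abstract

Solvable models of gradient descent beyond the edge of stability exhibit period doubling. Kalra, He and Barkeshli found that linear networks follow this pattern on i.i.d. inputs, whereas on inputs with a power-law spectrum the sharpness oscillates slowly and fills dense bands. We give a rigorous mechanism for such behavior in a two-layer linear network with one hidden unit, scalar output and many training examples.

First, we follow the period-two orbit born at the flattest minimum, for labels that are not orthogonal to the top principal component. For nearly isotropic inputs, it loses stability through the period-doubling multiplier $-1$. When the alignment $\chi$ of the labels with the high-variance directions is small, it instead loses stability through a complex pair of angle $O(\sqrt\chi)$, at a learning rate within a factor $1+O(\sqrt\chi)$ of its birth. The constants do not depend on the dimension, and high-dimensional power-law data with random labels fall in the second case.

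Second, we construct the attractor that replaces this orbit under further conditions: labels orthogonal to the top of the spectrum, and a bound on their spectral dispersion. Just above the critical learning rate, it is a pair of invariant circles, which survives small changes of the data. For a positive-measure set of learning rates, the sharpness is quasi-periodic, fills intervals densely, and has correlations that never decay. For two-dimensional inputs, the circles attract at every width.

## 1 Introduction

Under gradient descent (GD) with learning rate $\eta$, the top Hessian eigenvalue $\lambda^H$, or sharpness, often rises to $2/\eta$ and then fluctuates around it (Cohen et al., 2021). This regime is the edge of stability (EoS).

Kalra et al. (2025) studied these fluctuations in the UV model, a two-layer linear network trained on one example. Above a critical rate $\eta_c$, every minimum is unstable and the sharpness goes through a period-doubling cascade. They saw the same cascade in linear networks trained on thousands of i.i.d. examples. On natural images, or on random inputs given a power-law spectrum, they saw dense bands, low-frequency oscillations and long-range correlations instead. They left a full explanation open.

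We show that anisotropy can change the type of the bifurcation. When the labels lie mostly along low-variance directions, two Hessian eigenvalues nearly coincide at the flattest minimum. Oscillation along either eigenvector lowers its own eigenvalue and raises the other. The two modes then take turns, and their exchange introduces a second, slow frequency.

**Our Contributions.** We study the width-one, scalar-output network with a general input covariance.

1. We determine how the period-two orbit loses stability for nearly isotropic inputs and for poorly aligned labels, with dimension-free bounds (Result 1). This separates the i.i.d. and power-law ensembles of Kalra et al. (Corollary 1).
2. For poorly aligned labels that also satisfy an orthogonality and a dispersion condition, we prove that GD has attracting invariant circles just above $\eta_c$ (Result 2). For a positive-measure set of learning rates, they produce dense bands, a slow frequency and persistent correlations.
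3. Every covariance with a simple top eigenvalue and a large enough condition number has such attractors for an open set of targets (Corollary 2).

**Related Works.** Rigorous descriptions of GD beyond the stability threshold mainly concern period-two orbits or one-dimensional maps. Chen and Bruna (2023) and Moon (2026) prove convergence to period-two orbits in factorization problems. Chen et al. (2023) and Hofmann (2026) analyze the cubic map behind the cascade. Litman (2026), Gan (2026) and MacDonald and Vidal (2026) study the first period doubling for more general losses. Our Lemma 3 is a statement of that kind, proved here because we need uniform constants.

Slow oscillations also appear in the self-stabilization model of Damian et al. (2023), where one unstable mode balances an assumed sharpening force. Cohen et al. (2025) describe the time average of several unstable modes, and Berthier (2026) derives that description by a multiple-scale expansion. Our oscillation is sustained by two competing modes and lasts forever. We know of no earlier proof of a quasi-periodic attractor for plain GD on a neural network.

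The tools for Result 2 are classical: center manifolds, normal forms, and averaging in the style used for the fold–Hopf bifurcation (Guckenheimer and Holmes, 1983).

## 2 Notations and Preliminaries

**Model.** The network is $f(x)=v\,u^Tx$, with parameters $\theta=(u,v)\in\mathbb R^d\times\mathbb R$. We restrict to the span of the inputs. Up to a constant, the MSE loss is
$$L(\theta)=\tfrac12(vu-\beta)^T\Sigma(vu-\beta),$$
where $\Sigma\succ0$ is the input second-moment matrix and $\beta\neq0$ is the least-squares solution. One GD step is
$$T(u,v)=(u-vg,\;v-u^Tg),\qquad g=\eta\Sigma(vu-\beta).$$
A network of width $n$ has the same dynamics on its invariant set of rank-one weights $(\hat e u^T,\hat e v)$, where $\hat e\in\mathbb R^n$ is a unit vector.

We set $\eta_c=2/\lambda_{\min}$, where $\lambda_{\min}$ is the smallest sharpness of a global minimum.

**Data.** Let $\sigma_1\ge\dots\ge\sigma_d$ be the eigenvalues of $\Sigma$, and let $\kappa=\sigma_1/\sigma_d$. In the eigenbasis, $\omega_k=\sigma_k\beta_k^2$ is the label energy along the $k$th principal component. With $W=\sum_k\omega_k$, the *alignment* and the *dispersion* are
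$$\chi=\frac{\sum_k\omega_k\sigma_k}{W\sigma_1}\in(0,1],\qquad D=\frac{W\sum_k\omega_k\sigma_k^{-2}}{\big(\sum_k\omega_k\sigma_k^{-1}\big)^2}\ge1 .$$
One-example and whitened datasets have $\chi=1$.

**Cycles.** The *multipliers* of a period-two orbit are the eigenvalues of the Jacobian of $T^2$. The orbit is *stable* if all of them lie inside the unit circle, and *unstable* if one lies outside. A multiplier $-1$ is the linear signature of period doubling. A non-real pair on the unit circle is the signature of a Neimark–Sacker bifurcation.

## 3 Fixed Point Analysis of the Two-Step Map

Suppose that $c\ge2$, $\tau\in(0,1/\sigma_1]$ and a unit vector $w$ satisfy
$$(c-S)w=\eta\Sigma\beta,\qquad w^TS^{-1}w=1,\qquad S:=c\tau\Sigma. \tag{1}$$
Choose $\rho\ge1$ with $\rho+1/\rho=c$. Choose $v,v'>0$ with $v'=\rho v$ and $\eta vv'=c\tau$, and set
$$u=(v+v')S^{-1}w-v'w,\qquad u'=(v+v')S^{-1}w-vw. \tag{2}$$

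**Lemma 1.** *The map $T$ exchanges $(u,v)$ and $(u',v')$. If $c=2$, then $\eta=\eta_c$ and both points equal a flattest minimum $\theta_*$. If $\omega_1>0$, then (1) has exactly one solution for each $\eta\ge\eta_c$. Along this branch, $c$ increases with $\eta$, $\tau$ decreases, and $c\le2\eta/\eta_c$.*

We call this orbit the *principal cycle*. Let $s_k$ be the eigenvalues of $S$, and write $\mathbb E\,\phi(s)=\sum_kw_k^2\phi(s_k)$. Define
$$r=\tfrac12(\rho-1/\rho),\qquad G_a=\mathbb E\frac1{s-a}.$$
Then $r^2=c^2/4-1$ and $G_0=1$.

**Lemma 2.** *Let $a+b=c$, $\mu=1-ab$ and $m=(2-a)(2-b)$. On the principal cycle, $\det(DT^2-\mu)=\Phi\prod_k(s_k-a)(s_k-b)$, where*
$$\begin{aligned}\Phi={}&m\big(2-(2-a)G_a\big)\big(2-(2-b)G_b\big)\\&+r^2\Big\{-12c-\frac{Q(a)G_a-Q(b)G_b}{a-b}+(64r^2-16m)G_aG_b\Big\},\end{aligned}\tag{3}$$
$$Q(a)=4\big[a^3+(2c+1)a^2+(c^2-8c-8)a+3c^2+8c-16\big].$$

**Lemma 3.** *Let $\omega_1>0$. For $\eta>\eta_c$, the number $1$ is never a multiplier of the principal cycle. If all $s_k$ lie in $[s_-,2-s_-]$ at $\eta=\eta_c$, with $s_->0$, then the cycle is stable for $\eta_c<\eta<(1+\delta_0)\eta_c$. Here $\delta_0>0$ depends only on $s_-$.*

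These lemmas are proved in Appendix A. When $\omega_1>0$, let $\eta_2>\eta_c$ be the first learning rate at which the principal cycle ceases to be stable.

## 4 Understanding the Breakdown of Period Doubling

### 4.1 The Second Bifurcation

**Result 1.** *There are absolute constants $\epsilon_0,C>0$ such that the following holds in every dimension, for every dataset with $\omega_1>0$.*

*(a) If $\kappa\le1+\epsilon_0$, then $|\eta_2/\eta_c-(\sqrt5-1)|\le C(\kappa-1)$. At $\eta_2$, the only multiplier on the unit circle is $-1$.*

*(b) If $\chi\le\epsilon_0$, then $\eta_2\le(1+C\sqrt\chi)\eta_c$. At $\eta_2$, every multiplier on the unit circle has the form $e^{\pm i\varphi}$ with $0<\varphi\le C\sqrt\chi$. The principal cycle is unstable for $(1+C\sqrt\chi)\eta_c\le\eta\le2\eta_c$.*

The proof is in Appendix B. In case (b), the critical mode has a period of order at least $\chi^{-1/2}$ steps.

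At width $n$, the rank-one principal cycle has two additional multipliers. One is $1$, with eigenvectors tangent to a family of period-two orbits. The other is $5-2c$, which lies in $(-1,1)$ up to $\eta_2$ in both cases. The first instability of this cycle is therefore the same at every width.

### 4.2 Invariant Circles and Dense Bands

Result 1 concerns linear stability. To find the attractor, we start from data for which the two top eigenvalues at $\theta_*$ coincide exactly. The principal cycle is then the solution of (1) with $\tau=1/\sigma_1$.

**Result 2.** *Fix $\gamma\in(0,1)$ and $D_0<3/2$. There is $\chi_0>0$ with the following property. Suppose that*

- *$\sigma_1$ is simple,*
- *$\omega_k=0$ whenever $\sigma_k>(1-\gamma)\sigma_1$,*
- *$\chi\le\chi_0$ and $D\le D_0$.*

*Let $\eta=(1+\delta)\eta_c$ with $0<\delta<\delta_1$, where $\delta_1$ and the implied constants below depend on the data.*

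*(i) The principal cycle is unstable. Within $O(\sqrt\delta)$ of $\theta_*$ there is an attracting pair of disjoint $C^4$ circles, exchanged by $T$. On each, $T^2$ is a diffeomorphism with rotation number $\varpi\asymp\sqrt\delta$.*

*(ii) On each circle, the values of the sharpness form an interval of length $\asymp\sqrt\delta$, within $O(\sqrt\delta)$ of $2/\eta$.*

*(iii) For a set of $\delta$ that has positive measure in every interval $(0,\delta')$, the circle map is conjugate to an irrational rotation. For every trajectory in the basin, the limit values of $\lambda^H_t$ then fill both intervals. The time-averaged autocovariance of $\lambda^H_{2t}$ at lag $j$ is*
$$\sum_{k\ne0}|\psi_k|^2e^{2\pi ikj\varpi},$$
*with coefficients $\psi_k$ not all zero. It returns arbitrarily close to the full variance at arbitrarily large lags.*

*(iv) On any compact interval of $\delta$, the circles persist under all sufficiently small changes of $(\Sigma,\beta)$. If $\varpi$ is not constant on that interval, the behavior in (iii) persists for a positive-measure set of learning rates.*

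*(v) If $d=2$, the set of rank-one weights lying over these circles is attracting at every width.*

The proof is in Appendix C. To see the mechanism, let $I_1,I_2$ be the squared amplitudes of the two oscillating modes, and let $z$ be the position along the curve of minima. To leading order,
$$\dot I_1=\alpha_1zI_1,\qquad \dot I_2=-\alpha_2zI_2,\qquad \dot z=I_2-I_1, \tag{4}$$
with $\alpha_1,\alpha_2>0$. This is a conservative oscillator. The next order feeds small oscillations when $D<3/2$ and damps large ones, which selects a closed orbit. As $\chi\to0$, its waveform $z(t)$ becomes a Jacobi elliptic sine whose modulus depends only on $D$.

## 5 Predictions for Flat and Power-Law Datasets

**Corollary 1.** *Take $P$ i.i.d. standard Gaussian inputs with independent Gaussian scalar labels, and let $d\to\infty$ with $d/P\to q\in(0,1)$.*

*(a) With probability tending to one, $\eta_2\ge(1+\delta_0)\eta_c$ for a constant $\delta_0(q)>0$.*

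*(b) Multiply the $k$th singular value of the input matrix by $k^{-B_x}$, for any fixed $B_x>0$. Then $\eta_2/\eta_c\to1$ in probability. With probability tending to one, stability is lost through non-real multipliers, whose angles tend to zero.*

**Corollary 2.** *Result 2 applies in each of the following cases.*

*(a) $\sigma_k=k^{-p}$ with $0<p<(1+\sqrt3)/2$, $\omega_1=0$, all other $\omega_k$ are equal, and $d$ is large.*

*(b) $\sigma_1$ is simple, $\kappa$ exceeds an absolute constant, and $\beta$ is a bottom eigenvector of $\Sigma$.*

*Each of these covariances therefore has an open set of targets with quasi-periodic attractors at a positive-measure set of learning rates.*

Both corollaries are proved in Appendix D.

## 6 Discussion

Dense bands and long-range correlations at the EoS can arise without noise, a nonlinear activation or chaos. Two competing Hessian modes suffice. The one-example UV model cannot show this mechanism, because its Hessian has rank one at every global minimum.

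The results have several limitations.

- Result 1(b) covers the power-law ensemble of Kalra et al. with scalar labels, but identifies only the instability.
- Result 2 identifies an attractor under narrower conditions. Its constants are not uniform in $d$, and it does not cover typical random labels in high dimension.
- The basin of attraction is local. For $d>2$, attraction is proved only at width one.
- We do not analyze the breakup of the circles at larger learning rates, or nonlinear networks.

## A Properties of the Principal Cycle

### A.1 Proof of Lemma 1

Equations (1) and (2) give
$$g=(1-\rho)w,\quad g'=(1-1/\rho)w,\quad u^Tw=v,\quad u'^Tw=v'.$$
Hence $T$ exchanges the two points. The Hessian of $\eta L$ has blocks $\eta v^2\Sigma$, $\;g+\eta v\Sigma u$ and $\eta u^T\Sigma u$. So the Jacobian of $T$ at $(u,v)$ is
$$J=\begin{pmatrix}1-S/\rho&-(2-2r-S)w\\-w^T(2-2r-S)&1+2r-\rho\,\mathbb Es\end{pmatrix}. \tag{5}$$
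The Jacobian $J'$ at $(u',v')$ is obtained by replacing $(\rho,r)$ with $(1/\rho,-r)$.

If $c=2$, then $g=0$, so the point is a global minimum. Its Hessian $H$ satisfies
$$2-\eta H=[\,I,\,-w\,]^T(2-S)[\,I,\,-w\,]\succeq0. \tag{6}$$
This matrix is singular, so the sharpness is $2/\eta$.

Any other global minimum is $(u/t,tv)$. Its Hessian is $M^T\Sigma M$ with $M=[\,tvI,\;u/t\,]$, so its sharpness is at least
$$\frac{|M^Tw|^2}{w^T\Sigma^{-1}w}=\frac{t^2+t^{-2}}{\eta}\ge\frac2\eta.$$
Thus $\eta=\eta_c$.

Now let $\omega_1>0$. Then (1) forces $\tau<1/\sigma_1$, and is equivalent to $w=(\eta/c)(1-\tau\Sigma)^{-1}\Sigma\beta$ together with
$$\frac1{c\tau}=\frac{\sum_k\sigma_k\omega_k(1-\tau\sigma_k)^{-2}}{\sum_k\omega_k(1-\tau\sigma_k)^{-2}},\qquad \eta=\frac c{|(1-\tau\Sigma)^{-1}\Sigma\beta|}. \tag{7}$$
The first ratio is a weighted mean of the $\sigma_k$. Its derivative in $\tau$ is the covariance of two increasing functions of $\sigma_k$, so it is nonnegative.

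Hence $c$ decreases strictly from $\infty$ to $1$ as $\tau$ runs over $(0,1/\sigma_1)$. The ratio $\eta/c$ also decreases. The remaining claims follow. ∎

We record two consequences of (1):
$$\eta^2W=c\tau\,\mathbb E\frac{(c-s)^2}{s}=c\tau(c^2-2c+\mathbb Es), \tag{8}$$
$$|(c-S)w|^2=\eta^2W\sigma_1\chi\le c^2(c-1)\chi. \tag{9}$$
The inequality uses $\tau\sigma_1\le1$ and $\mathbb Es\le c$.

### A.2 Proof of Lemma 2

With $\mu=\lambda^2$,
$$\det(J'J-\mu)=\det\begin{pmatrix}J&-\lambda\\-\lambda&J'\end{pmatrix}.$$
The $u$-coordinates split into $2\times2$ blocks, with determinants $(1-s_k/\rho)(1-\rho s_k)-\mu=(s_k-a)(s_k-b)$.

Put $P_\pm=2\pm2r-s$ and
$$N(s)=\begin{pmatrix}(1-\rho s)P_-^2&\lambda P_-P_+\\\lambda P_-P_+&(1-s/\rho)P_+^2\end{pmatrix}.$$
The Schur complement of these blocks is
$$\begin{pmatrix}1+2r-\rho\mathbb Es&-\lambda\\-\lambda&1-2r-\mathbb Es/\rho\end{pmatrix}-\mathbb E\frac{N(s)}{(s-a)(s-b)}.$$
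By partial fractions, it equals
$$K-\frac{N(a)G_a-N(b)G_b}{a-b},\qquad K=\begin{pmatrix}2r-\rho(4-c-4r)&-2\lambda\\-2\lambda&-2r-(4-c+4r)/\rho\end{pmatrix}.$$
The matrices $N(a)$ and $N(b)$ are singular. Using $\rho^{\pm1}=c/2\pm r$ and $\lambda^2=(a-b)^2/4-r^2$, multiplication gives
$$\begin{aligned}\det K&=4m-12cr^2,\\ \operatorname{tr}\big(\operatorname{adj}(K)N(a)\big)&=2(a-b)(2-a)m+r^2Q(a),\\ \operatorname{tr}\big(\operatorname{adj}(N(a))N(b)\big)&=-(a-b)^2(m-8r^2)^2.\end{aligned}$$
The second identity also holds with $a$ and $b$ exchanged. Expanding the $2\times2$ determinant gives (3). ∎

### A.3 Expansion at the onset and proof of Lemma 3

Let $h_j=\mathbb E[(2-s)/s^{j+1}]$, and write the braces in (3) as $P_0+G_bP_1$. For small $a$ and $r$, use $c=2+r^2+O(r^4)$ and $G_a=1+\frac12(h_1+1)a+O(a^2)$ to obtain
$$\begin{aligned}2-(2-a)G_a&=-h_1a-h_2a^2+O(|a|^3),\\P_0&=(12h_1-4)a+16r^2+O(|a|^2+r^4),\\P_1&=-8a+32r^2+(2-16h_1)a^2+O(|a|^3+|a|r^2+r^4).\end{aligned}\tag{10}$$

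Suppose that $\omega_1>0$, so that $0<s_k<c$ for all $k$. At $a=0$, equation (3) gives
$$\Phi=\frac{16r^2(c-2)}c\,\big[2+(3c-2)G_c\big].$$
Since $G_c<-1/c$, this is negative for $c>2$. Thus $1$ is not a multiplier.

By (7), $c\tau$ lies between its value at $\eta_c$ and $c/2$ times that value. So the $s_k$ stay uniformly away from $0$ and $2$ when $c$ is near $2$.

Setting $\rho=1$ and $r=0$ in (5) gives a symmetric matrix. It has eigenvalues $-1$ and $1$, with eigenvectors $(w,1)$ and $(-(2-S)S^{-1}w,1)$. Its other eigenvalues interlace the numbers $1-s_k$. Its square is within $O(r)$ of $J'J$. Hence exactly two multipliers are near $1$, and the rest lie uniformly inside the unit circle.

For $a=O(r^2)$, equations (3) and (10) give
$$\Phi=-4(a-4r^2)\Big(h_1a-r^2\,\mathbb E\frac s{2-s}\Big)+O(r^6).$$
By Rouché's theorem, there are two roots, counted with multiplicity, for which $a/r^2$ is close to a positive number. The corresponding multipliers $1-2a+O(r^4)$ lie inside the unit circle.

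All estimates depend only on $s_-$. Since $c\le2\eta/\eta_c$, the lemma follows. ∎

## B Proof of Result 1

We use the Bauer–Fike theorem. If a matrix is diagonalizable with an eigenbasis of condition number $C$, a perturbation of norm $\epsilon$ keeps its spectrum in the discs of radius $C\epsilon$ around the original eigenvalues. By continuity, an isolated disc keeps its eigenvalue count. All constants in this section are absolute.

**(a)** Since $\mathbb E[1/s]=1$, all $s_k$ lie in $[1/\kappa,\kappa]$. For $c\le3$, replacing $S$ by $I$ in (5) therefore changes $J'J$ by $O(\kappa-1)$.

The resulting product is symmetric. Its eigenvalues are $9-2c^2$ on $(w,1)$, $\;5-2c$ on $(w,-1)$, and $2-c$ on $w^\perp\times\{0\}$.

Lemma 3 gives stability on a fixed interval above $c=2$. Beyond that interval, the first multiplier to reach the unit circle is the one near $9-2c^2$, at $c=\sqrt5+O(\kappa-1)$. It is isolated there, hence real. Finally, (8) gives $\eta/\eta_c=c-1+O(\kappa-1)$.

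**(b)** Let $2\le c\le4$, and let $\Pi$ be the projection onto $w^\perp$. By (9), replacing $S$ with $c\,ww^T+\Pi S\Pi$ changes $J'J$ by $O(\sqrt\chi)$. The resulting product is block diagonal.

On $w^\perp$ it equals $1-c\,\Pi S\Pi+(\Pi S\Pi)^2$. This block is symmetric, with spectrum in $[1-c^2/4,\,1]$.

On the span of $(w,0)$ and $(0,1)$ it equals $M=J_0'J_0$, where
$$J_0=\begin{pmatrix}-\rho^{-2}&2(\rho-1)\\2(\rho-1)&2r-\rho^2\end{pmatrix}.$$
The matrices $J_0$ and $J_0'$ equal $-I$ at $r=0$ and have opposite first-order terms. So $M=I+(c-2)M_1(c)$, with $M_1$ continuous on $[2,4]$. Direct multiplication gives
$$\det M_1=-4\big[(c+2)(c^2-1)-3\big]\le-36.$$
Thus $M_1$ has one positive and one negative eigenvalue, both bounded away from zero. Its eigenbasis is uniformly well conditioned.

By Bauer–Fike, there is a constant $C_1$ such that $J'J$ has a multiplier outside the unit circle whenever $2+C_1\sqrt\chi\le c\le4$. Hence $c\le2+C_1\sqrt\chi$ at $\eta_2$.

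At that point all multipliers lie within $O(\sqrt\chi)$ of $[0,1]$, so those on the unit circle are within $O(\sqrt\chi)$ of $1$. By Lemma 3, none equals $1$. They are therefore non-real.

It remains to convert $c$ into $\eta$. At $c=2$, (9) gives $\mathbb Es\ge2-2\sqrt\chi$. Since $\tau$ decreases with $\eta$, Lemma 1 and (8) give
$$\frac c2\le\frac\eta{\eta_c}\le\frac c2\sqrt{\frac{c-1}{1-\sqrt\chi}}.$$
This proves (b). ∎

**Larger widths.** Perturbations orthogonal to $\hat e$ leave $g$ unchanged to first order. They evolve by $I-\mathcal R$, where
$$\mathcal R=\begin{pmatrix}0&g\\g^T&0\end{pmatrix}.$$
Over the cycle, the product is $5-2c$ on $(w,-1)$ and the identity on its orthogonal complement. The latter directions correspond to rotating $\hat e$, or to adding to the first layer a matrix $U_\perp$ with $\hat e^TU_\perp=0$ and $U_\perp w=0$. Both operations preserve period two.

## C Proof of Result 2

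The limit $\delta\to0$ is always taken with the data fixed. Limits as $\chi\to0$ concern the resulting coefficients, and are uniform given $\gamma$ and $D_0$.

### C.1 Multipliers at the eigenvalue crossing

Take $\tau=1/\sigma_1$ in (1). The first equation determines $w_k$ for $k\ge2$, and $|w|=1$ determines $w_1$ up to sign. The condition $w^TS^{-1}w=1$ becomes
$$\eta^2\sigma_1\sum_{k\ge2}\frac{\omega_k}{1-\sigma_k/\sigma_1}=c^2(c-1).$$
Hence $\eta/\eta_c=\frac c2\sqrt{c-1}$, and $\delta=r^2+O(r^4)$.

Evaluate the following quantities at $c=2$. The weights $\pi_k=w_k^2(2-s_k)/s_k$, for $k\ge2$, sum to one and are proportional to $\omega_k/(\sigma_1-\sigma_k)$. On their support $2-s\ge2\gamma$, and $\mathbb E_\pi s=O(\chi)$. Thus
$$\nu:=w_1^2=1-\mathbb E_\pi\frac s{2-s}=1-O(\chi),\qquad \tilde G:=\sum_{k\ge2}\frac{w_k^2}{s_k-2}=O(\chi).$$
In particular, the cycle exists for small $\chi$ and $\delta$.

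Also $h_j=\mathbb E_\pi s^{-j}$. Apply the identities
$$\frac1{t(1-t)}=\frac1t+\frac1{1-t},\qquad \frac1{t^2(1-t)}=\frac1{t^2}+\frac1{t(1-t)}$$
with $t=\sigma_k/\sigma_1$. The $\omega$-weighted mean of $1/t$ is at least $1/\chi$, so
$$h_1\to\infty,\qquad h_2/h_1^2-D\to0\qquad(\chi\to0). \tag{11}$$

By (6), the Jacobian at $\theta_*$ has eigenvalues $1,-1,-1$, and all its other eigenvalues lie in $(-1,1)$. So exactly three multipliers of the cycle are near $1$.

Since $s_1=c$, we have $G_b=w_1^2/a+\tilde G+O(|a|+r^2)$. Along the branch, $w_1^2$ and the $h_j$ change by $O(r^2)$.

For $a\asymp r^2$, (3) and (10) give $\Phi=\nu r^2(-8+32r^2/a)+O(r^4)$. This has a root $a=4r^2+O(r^4)$.

For $|a|\asymp r$, they give
$$\begin{aligned}\Phi={}&-2h_1(2-\nu)a^2\Big[1-\frac a2-\frac{r^2}a+\frac{h_2}{h_1}a+\frac{\nu r^2/a-\tilde Ga}{2-\nu}\Big]\\&+r^2\Big[-8\nu+\frac{32\nu r^2}a+\big(12h_1-4+\nu(2-16h_1)-8\tilde G\big)a\Big]+O(r^4).\end{aligned}$$
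This has two roots, which satisfy $a^2=-\Omega r^2\big(1+\Gamma a+O(r^2)\big)$ with
$$\Omega=\frac{4\nu}{h_1(2-\nu)},\qquad \Gamma=\frac{3h_1}2-\frac{h_2}{h_1}+\frac14+\frac1{2\nu}+\frac{2\tilde G}{\nu(2-\nu)}.$$
Put $\Lambda=\Omega(\Gamma+1)/4$. From $\mu=1-a(c-a)$, the three multipliers satisfy
$$\mu_0=1-8\delta+o(\delta),\quad \mu_\pm=1\pm2i\sqrt{\Omega\delta}+O(\delta),\quad |\mu_\pm|^2=1+8\Lambda\delta+o(\delta). \tag{12}$$
By (11),
$$\Omega\to0,\qquad \Lambda-(\tfrac32-D)\to0\qquad(\chi\to0). \tag{13}$$
So $\Lambda>0$ for small $\chi_0$, and the principal cycle is unstable.

### C.2 Normal form

The center manifold theorem gives a locally attracting three-dimensional invariant manifold near $\theta_*$. It can be chosen of any finite smoothness, jointly in the parameters, and invariant under the symmetry $u_1\mapsto-u_1$. It contains the nearby minima and the principal cycle.

Choose coordinates $(p,q,z)$ on it with the following properties:

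- the symmetry is $p\mapsto-p$;
- the linear part of $T$ at $\delta=0$ is $\operatorname{diag}(-1,-1,1)$;
- the minima are $p=q=0$, parametrized by $z=\log(v^2/v_*^2)$.

Polynomial changes of coordinates remove, up to any finite order, all terms that do not commute with the linear part. These terms vanish on the axis of minima, so the changes fix that axis. They also preserve the symmetry.

The map $T^2$ has identity linear part at $\delta=0$. Up to any finite order, it is therefore the time-one map of a polynomial vector field. This field vanishes on the axis and commutes with both $p\mapsto-p$ and $q\mapsto-q$.

On the axis, $p^2$ and $q^2$ grow at the rates $4\log(\eta\lambda_i(z)-1)$, where $\lambda_1,\lambda_2$ are the two crossing Hessian eigenvalues. The nonzero eigenvalues of $\eta_cH$ on the axis are those of $e^zS+e^{-z}yy^T$, with $y_1=0$ and $y_k^2=\pi_k(2-s_k)$. Hence $\eta_c\lambda_1=2e^z$, while $\ell=\eta_c\lambda_2$ solves
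$$\mathbb E_\pi\frac{2-s}{\ell-e^zs}=e^z.$$
As $\chi\to0$, the left side tends to $2/\ell$ uniformly in a complex neighborhood of $(\ell,z)=(2,0)$. So $\ell(z)\to2e^{-z}$, together with its derivatives.

To second order in $z$ and first order in $\delta$, the two rates are thus $\alpha_1z+8\delta+a_{13}z^2$ and $-\alpha_2z+8\delta+a_{23}z^2$, up to $O(\delta z)$, where
$$\alpha_1=8,\quad a_{13}=-4,\qquad \alpha_2\to8,\quad a_{23}\to-4\qquad(\chi\to0). \tag{14}$$

To leading order, $\dot z=k_1p^2+k_2q^2$. The two points of the principal cycle differ by $(v'-v)(w,1)$, with $w_1\ne0$. So $|p|\asymp|q|\asymp\sqrt\delta$ on the cycle. Stationarity then gives $z=O(\delta)$ and $k_1p^2+k_2q^2=o(\delta)$.

The linearization there has eigenvalues $0$ and $\pm\sqrt{(\alpha_1+\alpha_2)k_1p^2}$, up to $o(\sqrt\delta)$. Comparison with (12) shows that $k_1<0<k_2$.

Set $I_1=-k_1p^2$ and $I_2=k_2q^2$. Give $p,q,z$ weight one and $\delta$ weight two, and let $O_j$ denote terms of weight at least $j$. The field is
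$$\begin{aligned}\dot I_1&=I_1(\alpha_1z+8\delta+a_{11}I_1+a_{12}I_2+a_{13}z^2+O_3),\\\dot I_2&=I_2(-\alpha_2z+8\delta+a_{21}I_1+a_{22}I_2+a_{23}z^2+O_3),\\\dot z&=I_2-I_1+z(a_{31}I_1+a_{32}I_2)+O_4.\end{aligned}\tag{15}$$
Only three combinations of the $a_{ij}$ will matter. With $k_0=1/\alpha_1+1/\alpha_2$, they are
$$a_0=-\frac1{k_0}\Big(\frac{a_{11}+a_{12}}{\alpha_1}+\frac{a_{21}+a_{22}}{\alpha_2}\Big),\qquad A=\frac12+\frac1{a_0}\Big(\frac{a_{13}}{\alpha_1}+\frac{a_{23}}{\alpha_2}\Big),$$
$$B=A+1+\frac{a_{11}+a_{22}+a_{31}+a_{32}}{a_0}.$$

We read them off from the principal cycle, where $I_1$ and $I_2$ share a leading value $I_*$. Stationarity, the frequency in (12), and the trace $\log(\mu_0\mu_+\mu_-)$ give, up to $o(\delta)$,
$$a_0I_*=8\delta,\qquad(\alpha_1+\alpha_2)I_*=4\Omega\delta,\qquad(a_{11}+a_{22}+a_{31}+a_{32})I_*=8(\Lambda-1)\delta.$$
Thus $a_0=2(\alpha_1+\alpha_2)/\Omega>0$ and $B=A+\Lambda$. By (13) and (14),
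$$A\to\tfrac12,\qquad B-(2-D)\to0\qquad(\chi\to0). \tag{16}$$

### C.3 The averaged system

Put $\varepsilon=\sqrt\delta$ and rescale $(p,q,z)$ by $\varepsilon$. Then (15) becomes $\varepsilon$ times the field (4), plus $O(\varepsilon^2)$. System (4) conserves
$$E=\frac{I_1}{\alpha_1}+\frac{I_2}{\alpha_2}+\frac{z^2}2,\qquad F=\frac{\log I_1}{\alpha_1}+\frac{\log I_2}{\alpha_2}.$$
At fixed $F$, it describes a particle with position $\log(I_1/I_2)/(\alpha_1+\alpha_2)$ and velocity $z$, in a strictly convex, coercive potential. So all its nonstationary orbits with $p,q>0$ are closed.

Let $\langle\cdot\rangle$ be the time average over such an orbit, and define
$$Z=\frac{\langle z^2\rangle}E\in(0,2),\qquad R=\frac{\langle z^2I_1\rangle}{\langle z^2\rangle\langle I_1\rangle}.$$
By scaling, both depend only on $h=\log E-F/k_0$.

Averaging the derivatives of $z$, $z^3$, $zI_1$ and $zI_2$ gives
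$$\langle I_1\rangle=\langle I_2\rangle,\qquad\langle z^2I_1\rangle=\langle z^2I_2\rangle,\qquad\langle I_i^2\rangle=\langle I_1I_2\rangle+\alpha_i\langle z^2I_1\rangle.$$
Averaging $E$ and $EI_1$ then gives
$$k_0\langle I_1\rangle=E(1-Z/2),\qquad k_0\langle I_1I_2\rangle=E\langle I_1\rangle-\tfrac32\langle z^2I_1\rangle.$$
Substitute these identities into the derivatives of $E$ and $F$ along (15). In the slow time $\varepsilon^2t$, the averaged system is
$$k_0\frac{\dot E}E=\Big(1-\frac Z2\Big)\big[8k_0-a_0E(1-BRZ)\big],\qquad \dot F=8k_0-a_0E(1-AZ). \tag{17}$$

Suppose that some $h$ satisfies
$$R=A/B,\qquad AZ<1,\qquad R'<0,\qquad Z'>0. \tag{18}$$
Then (17) has an equilibrium with $E=8k_0/(a_0(1-AZ))$. Put $Y=1-Z/2\in(0,1)$. In the coordinates $(\log E,h)$, $k_0$ times the Jacobian has
$$\det=-8k_0a_0EYBZR'>0,\qquad \operatorname{tr}=-8k_0Y+a_0E\big(YBZR'-(1-Y)AZ'\big)<0.$$
So the equilibrium is a hyperbolic sink.

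We verify (18) first for the limiting coefficients $\alpha_1=\alpha_2=8$, $A=\frac12$ and $B=2-D$. In this case $\ddot z=-64z(E-z^2/2)$.

Write $z=z_0\sin\phi$, where $z_0$ is the amplitude, and let $\zeta=z_0^2/(4E-z_0^2)\in(0,1)$. Then
$$dt\propto\frac{d\phi}{\sqrt{1-\zeta\sin^2\phi}},\qquad h=\log\frac{1+\zeta}{1-\zeta}+\text{const}.$$
The mean $j=\langle\sin^2\phi\rangle$ runs from $1/2$ to $1$. Its derivative in $\zeta$ is the covariance of two increasing functions of $\sin^2\phi$, so it is positive.

The standard recurrence $3\zeta\langle\sin^4\phi\rangle=2(1+\zeta)j-1$ gives
$$Z=\frac{4\zeta j}{1+\zeta},\qquad R=\frac{2-(1+\zeta)j}{3j(1+\zeta-2\zeta j)}.$$
Hence $Z'>0$. The partial derivatives of $R$ in $\zeta$ and in $j$ have the signs of
$$-(1-j)^2\qquad\text{and}\qquad4\zeta j-(1+\zeta)(1+\zeta j^2).$$
Both are negative, the second by the AM–GM inequality. So $R'<0$.

Moreover, $R\to1$ as $\zeta\to0$, and $R\le1/(3\zeta j)\to1/3$ as $\zeta\to1$. The value $A/B=1/(4-2D)\in[\frac12,1)$ is therefore attained exactly once. Finally, $AZ<1$ because $Z<2$.

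Thus (18) holds for the limiting coefficients, for every $D$ in the compact interval $[1,D_0]$. By (14), (16) and the implicit function theorem, it holds for the actual coefficients once $\chi_0$ is small enough.

### C.4 From the averaged system to gradient descent

Near the selected orbit, use $\mathcal I=(E,h)$ and an angle $\varphi\in\mathbb R/\mathbb Z$ that rotates uniformly under (4). There is only one frequency and it does not vanish, so averaging can be carried out to any finite order.

Take the normal form and the averaging to high enough order. In $C^5$ norm, $T^2$ then has the form
$$\mathcal I\mapsto\mathcal I+\varepsilon^2f(\mathcal I,\varepsilon)+O(\varepsilon^7),\qquad\varphi\mapsto\varphi+\varepsilon\,\omega(\mathcal I,\varepsilon)+O(\varepsilon^7).$$
Here $f(\cdot,0)$ is the field (17), and $\omega>0$.

The sink continues to a zero $\mathcal I_*(\varepsilon)$ of $f(\cdot,\varepsilon)$. With $\mathcal I=\mathcal I_*(\varepsilon)+\varepsilon^3\xi$, the map becomes
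$$\xi\mapsto(I+\varepsilon^2Df)\xi+O(\varepsilon^4),\qquad\varphi\mapsto\varphi+\varepsilon\,\omega(\mathcal I_*,\varepsilon)+O(\varepsilon^4).$$
In an adapted norm, the linear part contracts $\xi$ by a factor $1-c_1\varepsilon^2$, with $c_1>0$. The remainders and their derivatives are $o(\varepsilon^2)$.

The graph transform therefore preserves and contracts the $1$-Lipschitz graphs in $\{|\xi|\le1\}$, and its fixed graph is an attracting circle. The normal contraction dominates the fourth power of the tangential rate $1+O(\varepsilon^4)$. By the smoothness and persistence theorem for normally hyperbolic manifolds (Hirsch et al., 1977), this domination implies that the circle is $C^4$, persists under small perturbations, and depends $C^4$ on parameters.

The rotation number is $\varpi=\varepsilon\,\omega(\mathcal I_*,\varepsilon)+O(\varepsilon^4)$. The image of the circle under $T$ lies in $p,q<0$, so the two circles are disjoint. Since the center manifold attracts, the pair attracts in the full parameter space. This proves (i).

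### C.5 Sharpness on the circles

First-order perturbation of the double eigenvalue gives
$$\eta\lambda^H=2+\varepsilon\lambda_{\max}(\mathsf m)+O(\varepsilon^2),$$
where $\mathsf m$ is a symmetric $2\times2$ matrix, linear in the rescaled $(p,q,z)$.

By symmetry, the diagonal entries of $\mathsf m$ do not involve $p$, and the off-diagonal entry is a multiple of $p$. This multiple is nonzero. Indeed, $\partial_{u_1}\partial_vL=2\sigma_1vu_1$ and $\partial_{u_1}\partial_{u_k}L=0$ for $k\ge2$, while the second top eigenvector has a nonzero $v$-component.

Suppose that $\lambda_{\max}(\mathsf m)$ equals a constant $\Psi$ on the selected orbit of (4). Eliminating $p^2$ by means of $E$ gives
$$(\Psi-\mathsf m_{11})(\Psi-\mathsf m_{22})=C_1(E-z^2/2-C_2q^2),\qquad C_1,C_2>0.$$
The right side is irreducible, so this is a nontrivial equation of degree at most two in $(q,z)$.

The orbit, however, projects onto the curve
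$$z^2/2=E-C_2q^2-C_3|q|^{-2\alpha_1/\alpha_2},\qquad C_3>0.$$
This curve satisfies no such equation. The parts even and odd in $z$ would have to vanish separately, and a negative power of $|q|$ is not a polynomial. So $\lambda_{\max}(\mathsf m)$ is not constant. The same argument applies to the second circle, which proves (ii).

For (iii) we use the following theorem of Herman (1977). In a $C^1$ family of $C^3$ orientation-preserving circle diffeomorphisms with nonconstant rotation number, a positive-measure set of parameters gives maps conjugate to irrational rotations.

It applies inside every interval $(0,\delta')$, because $\varpi\asymp\sqrt\delta$. An irrational rotation is minimal, so an attracted trajectory accumulates on all of both circles. It is also uniquely ergodic, so time averages converge to averages over the rotation angle. This gives the autocovariance formula, where the $\psi_k$ are the Fourier coefficients of the sharpness in that angle. By (ii), they do not all vanish for $k\ne0$.

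For (iv), include $(\Sigma,\beta)$ among the parameters of the center manifold. The circles persist by normal hyperbolicity. Nonconstancy of the sharpness and of the rotation number are open conditions, so Herman's theorem still applies.

### C.6 Arbitrary width when $d=2$

Collect the hidden units as the columns of a $3\times n$ matrix $\Theta$. GD acts by $\Theta\mapsto(I-\mathcal R)\Theta$, with $\mathcal R$ as in Appendix B. The rank-one weights are those with $\wedge^2\Theta=0$.

On the circles, $g_t=O(\varepsilon)$ and $g_t+g_{t+1}=O(\varepsilon^2)$. Let $N$ be the integer nearest to $1/\varpi$. The product of $2N$ consecutive factors $I-\mathcal R_t$ is $I-\mathcal G+O(\varepsilon^2)$, where
$$\mathcal G=\sum_{t=0}^{N-1}\big(\mathcal R_{2t}+\mathcal R_{2t+1}+\mathcal R_{2t}^2\big)$$
is symmetric and of size $O(\varepsilon)$.

The upper $2\times2$ block of $\mathcal G$ is $\sum_tg_{2t}g_{2t}^T$. To leading order, $g$ is an invertible linear function of $(p,q)$, and $p/q$ varies along the orbit. So this block is at least $c_2\varepsilon I$ for some $c_2>0$. By interlacing, two eigenvalues of $\mathcal G$ are at least $c_2\varepsilon$.

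Also $\theta_{2N}=\theta_0+O(\varepsilon^2)$, so $\mathcal G\theta_0=O(\varepsilon^2)$. The third eigenvalue is therefore $O(\varepsilon^2)$.

It follows that the second exterior power of the product has norm at most $1-c_2\varepsilon/2$. By continuity, $\wedge^2\Theta$ contracts by a fixed factor every $2N$ steps near the rank-one weights over the circles.

The Gram matrix $\Theta\Theta^T$ thus follows the width-one dynamics, up to a small and exponentially decaying error. Since the circles attract exponentially at width one, nearby trajectories stay nearby and converge to them. This proves (v). ∎

## D Proofs of the Corollaries

**Corollary 1.** Given the inputs, the $\omega_k$ are i.i.d. multiples of squared standard Gaussians. In particular, $\omega_1>0$ almost surely.

(a) The spectrum converges to the Marchenko–Pastur law on $[\sigma_-,\sigma_+]$, where $\sigma_\pm=(1\pm\sqrt q)^2$. The extreme eigenvalues converge to the endpoints (Bai and Yin, 1993).

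For each $\tau<1/\sigma_+$, the value $c(\tau)$ in (7) therefore converges in probability. Its limit tends to $1$ as $\tau\uparrow1/\sigma_+$, because $(\sigma_+-\sigma)^{-2}$ is not integrable against a density with a square-root edge.

Hence, with probability tending to one, the solution of $c(\tau)=2$ lies below a fixed $\tau_1<1/\sigma_+$. So $s_1$ stays away from $2$. Since $\mathbb E[1/s]=1$, we also have $s_d\ge1/\kappa$, which stays away from $0$. Lemma 3 applies.

(b) The $\omega_k$ are exchangeable, so the expectation of $\chi$ is at most $d^{-1}\sum_{k\le d}k^{-2B_x}$. This tends to zero, and Result 1(b) applies. ∎

**Corollary 2.** In case (a), take $\gamma=1-2^{-p}$. As $d\to\infty$, we have $\chi\to0$ and $D\to(1+p)^2/(1+2p)$. This limit is below $3/2$ exactly when $p<(1+\sqrt3)/2$.

In case (b), $\chi=1/\kappa$ and $D=1$, and we may take $\gamma=1/2$.

The final statement follows from Result 2(iv). ∎
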